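# Optimal bias cancellation by monotone estimators of extreme quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The refined Weissman estimator of an extreme quantile makes two biases offset each other. With non-random levels it is *monotone*: inflating the largest observations by a common factor never lowers it. In this work, we determine how much bias a monotone estimator can remove. The heavy-tailed model has $m$ bias terms with unknown exponents in $[-R,-r]$ and a remainder of exponent $-R$. For the tail-index, no monotone estimator improves on the rate $n^{-r/(2r+1)}$ of Hill estimator. Extreme quantiles escape this barrier. If $m<\infty$, $\alpha_n\le 1/n$ and $T=\log(1/\alpha_n)\le n^\theta$ with $\theta<r/(2r+1)$, the monotone minimax risk for the quantile of order $\alpha_n$ is of exact order
$$\big(T^{2+1/r}(\log T)^{(2m-1)/r}/n\big)^{R/(2R+1)}.$$
For $T=n^{o(1)}$, one data-driven monotone estimator attains the exponent $R/(2R+1)$ in all these models at once. We also find the minimax exponent when the number of bias terms is unbounded, or when the estimator has fixed weights. For $T=n^{o(1)}$, it is the exponent of Hill estimator with $r$ replaced by $R\sin(\pi r/(2R))$.

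**Key words:** extreme quantile, bias reduction, heavy-tailed distribution, minimax rate, monotone estimator, harmonic measure.

**Mathematics Subject Classification:** 62G32, 62G20, 62C20.

## 1 Introduction

Capital requirements in insurance and design levels in hydrology are quantiles $q(\alpha)$, defined by $\mathbb P(X>q(\alpha))=\alpha$, of very small order. When $\alpha=\alpha_n\le1/n$, a sample of size $n$ contains few or no observations above $q(\alpha_n)$, and one has to extrapolate. For heavy tails, Weissman estimator [19] does so from an order statistic and from Hill estimator [14] of the tail-index $\gamma$. If the bias of the latter decays with exponent $\rho=-r$, the best relative error is of order $Tn^{-r/(2r+1)}$, where $T=\log(1/\alpha_n)$. See [8, 13, 17] for related lower bounds.

The usual remedy is to correct the estimator of $\gamma$, with signed kernels [5] or with estimated second-order parameters [4, 12]. Higher-order terms have been approximated by neural networks [2]. They have also been projected out of confidence sets for $\gamma$, when their exponents are multiples of $\rho$ [20].

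Allouche, El Methni and Girard [1] took another route, later extended to Weibull tails in [9]. They keep the biased Hill estimator and compute it at a second level, chosen so that its bias offsets the extrapolation bias. With non-random levels, the result keeps a natural property of Weissman estimator: if the largest claims are revalued upwards by a common factor, the estimated quantile cannot go down. We call such estimators monotone. No monotone estimator of $\gamma$ beats the rate of Hill estimator (Proposition 1), much as monotone difference schemes cannot exceed first-order accuracy [10]. Monotonicity thus separates cancellation from correction of the tail-index, and it turns the idea of [1] into a precise question: how much bias can a monotone estimator of $q(\alpha_n)$ remove?

In this work, the question is answered at the level of minimax rates. Section 2 shows that any finite number of bias terms can be removed. Their exponents may be unknown, unrelated and arbitrarily close, and the asymptotic variance of Weissman estimator is kept. The exact price of monotonicity is computed; it is logarithmic when $\alpha_n$ is a power of $1/n$. Section 3 deals with an unbounded number of terms and with fixed weights. A polynomial gain remains possible there, and its exponent is given by a harmonic measure. Section 4 concludes, and all proofs are in the Appendix.

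## 2 Monotone bias cancellation

### 2.1 Statistical framework

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. positive sample with distribution $F$. An estimator is **monotone** if, for every $j\in\{1,\dots,n\}$, it does not decrease when the $j$ largest observations are multiplied by a common factor larger than one. Equivalently, it is a nondecreasing function of $X_{1,n}$ and of the ratios $X_{i+1,n}/X_{i,n}$.

Throughout, $\alpha_n\le1/n$, so that $T=\log(1/\alpha_n)\ge\log n$. The dependence on $n$ is often omitted. Hill estimator and the two-level estimator of [1] are
$$\mathrm H(j)=\frac1j\sum_{i=1}^j\log\frac{X_{n-i+1,n}}{X_{n-j,n}},\qquad \hat q(k,k')=X_{n-k,n}\,d_n^{\mathrm H(k')},\qquad d_n=\frac{k}{n\alpha_n}.\tag{1}$$
Both are monotone. Weissman estimator is $\mathrm W(k)=\hat q(k,k)$.

Let $Q(s)=\log q(e^{-s})$ for $s>0$. Assume that $Q$ is absolutely continuous, and call $\eta=Q'$ the local tail-index. Fix $0<r<R<\infty$, $M>1$ and $m\in\{1,2,\dots,\infty\}$. The model $\mathcal H_m=\mathcal H_m(r,R,M)$ consists of the distributions such that, for all $s>0$,
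$$\eta(s)=\gamma+\int_{[r,R]}e^{-xs}\,\nu(dx)+\xi(s)>0,\qquad |\xi(s)|\le Me^{-Rs}.\tag{2}$$
Here $1/M\le\gamma\le M$, and $\nu$ is a signed measure with total variation $\|\nu\|\le M$. It is carried by at most $m$ points, and is otherwise arbitrary if $m=\infty$. The case $m=1$ is a Hall–Welsh model with unknown $\rho\in[-R,-r]$ and a third-order remainder.

The risk of an estimator on a model $\mathcal H$, and the monotone minimax risk, are
$$\mathcal R_n(\hat q,\mathcal H)=\sup_{F\in\mathcal H}\mathbb E\left|\log\frac{\hat q}{q(\alpha_n)}\right|,\qquad \mathcal R_n^\uparrow(\mathcal H)=\inf_{\hat q\text{ monotone}}\mathcal R_n(\hat q,\mathcal H).$$

For integers $3\le k'<k<n$, write
$$s_0=\log(n/k),\qquad S=\log(n/k'),\qquad N=S-s_0,\qquad d'_n=k'/(n\alpha_n)=e^{T-S}.$$
The Hill plot between the two levels is $\hat H(s)=\mathrm H(\lfloor ne^{-s}\rfloor)$ for $s_0<s\le S$. The norm of $L^1(s_0,S)$ is denoted by $\|\cdot\|_1$.

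Our starting point is that Weissman estimator at level $k'$ gives a hidden positive weight to this whole plot. A correction that fits within this weight preserves monotonicity.

**Lemma 1.** *One has*
$$\log\mathrm W(k')=\log X_{n-k,n}+\mathrm H(k)+\sum_{j=k'}^{k-1}\frac{\mathrm H(j)}{j+1}+(\log d'_n-1)\mathrm H(k').\tag{3}$$
*If $\Phi:L^1(s_0,S)\to\mathbb R$ is $\frac12$-Lipschitz, then the following estimator is monotone:*
$$\hat q_\Phi=\mathrm W(k')\exp(-\Phi(\hat H)).\tag{4}$$

### 2.2 Asymptotic analysis

For a bounded function $f$, let
$$\bar f(s)=\int_0^\infty f(s+t)e^{-t}dt,\qquad B(f)=(T-S)\bar f(S)-\int_S^Tf(s)\,ds.\tag{5}$$
The Hill plot estimates $\bar\eta$, and $B(\eta)$ is the asymptotic bias of $\log \mathrm W(k')$. The linear functional $B$ vanishes on constants.

**Lemma 2.** *Assume $0<\eta\le3M$ and let $\Phi$ be $\lambda$-Lipschitz. Then*
$$\log\frac{\hat q_\Phi}{q(\alpha_n)}=(\log d'_n)\big(\mathrm H(k')-\bar\eta(S)\big)+B(\eta)-\Phi(\bar\eta)+Z_n,\tag{6}$$
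*where $\mathbb E|Z_n|\le C(1+\lambda)/\sqrt{k'}$ and $\mathbb E|\mathrm H(k')-\bar\eta(S)|\le C/\sqrt{k'}$, with $C=C(M)$.*

*If $k'\to\infty$ and $k'/n\to0$, then $\sqrt{k'}(\mathrm H(k')-\bar\eta(S))/\gamma\xrightarrow{d}\mathcal N(0,1)$. This holds uniformly on any set of such distributions on which $\eta(s)\to\gamma\ge1/M$ uniformly as $s\to\infty$.*

The task is therefore to write the bias $B(\eta)$, up to a small error, as a $\frac12$-Lipschitz function of $\bar\eta$. For $m<\infty$, let $\mathcal G_m=\mathcal G_m(r,R)$ be the uniform closure on $[0,\infty)$ of the functions
$$s\mapsto b_0+\sum_{j=1}^mb_je^{-x_js},\qquad b_j\in\mathbb R,\quad x_j\in[r,R].$$
The exponents of $g\in\mathcal G_m$ are not stable functions of $\bar g$, but its bias is.

**Lemma 3.** *There is $K=K(m,r,R)\ge1$ such that, if $N\ge2m+1$, then for all $g_1,g_2\in\mathcal G_m$,*
$$|B(g_1)-B(g_2)|\le\tfrac12KTN^{2m-1}e^{-rN}\,\|\bar g_1-\bar g_2\|_1.\tag{7}$$

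Take the two levels far enough apart that
$$N\ge2m+1\quad\text{and}\quad KTN^{2m-1}e^{-rN}\le1.\tag{8}$$
Let $\hat q_m$ be the estimator (4) associated with the McShane extension [16]
$$\Phi_m(f)=\inf_{g\in\mathcal G_m}\big\{B(g)+\tfrac12\|f-\bar g\|_1\big\}.\tag{9}$$
Our first main result shows that this estimator is rate-optimal among all monotone ones.

**Theorem 1.** *Let $m<\infty$.*

(i) *Under (8), $\hat q_m$ is monotone and*
$$\mathcal R_n(\hat q_m,\mathcal H_m)\le C\big((k/n)^R+T/\sqrt{k'}\big).\tag{10}$$
*Suppose moreover that $k'\to\infty$, $k/n\to0$, $(\log d'_n)/\sqrt{k'}\to0$ and $\sqrt{k'}(k/n)^R/\log d'_n\to0$. Then, uniformly on $\mathcal H_m$,*
$$\frac{\sqrt{k'}}{\gamma\log d'_n}\left(\frac{\hat q_m}{q(\alpha_n)}-1\right)\xrightarrow{d}\mathcal N(0,1).\tag{11}$$

(ii) *If $\log n\le T\le n^\theta$ for some $\theta<r/(2r+1)$, then*
$$\mathcal R_n^\uparrow(\mathcal H_m)\asymp\varepsilon_n:=\left(\frac{T^{2+1/r}(\log T)^{(2m-1)/r}}{n}\right)^{R/(2R+1)}.\tag{12}$$
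*This order is attained by $\hat q_m$ with suitable levels $k\asymp n\varepsilon_n^{1/R}$ and $k'\asymp k\,(T(\log T)^{2m-1})^{-1/r}$.*

The limit (11) is centered and has the variance of Weissman estimator. As in [4], this is because the bias is assessed on many more observations than the tail-index. Unlike there, no exponent has to be estimated consistently. Replacing $\gamma$ by $\mathrm H(k')$ in (11) gives confidence intervals that are asymptotically valid uniformly on $\mathcal H_m$.

The same argument shows that the ratio $k'/k\asymp(\log d_n)^{1/\rho}$ found in [1] leads to the best possible rate.

**Corollary 1.** *Let $\mathcal H_1^\circ$ be the submodel in which $\nu$ is carried by $\{r\}$, so that $\rho=-r$ is known. For $T$ as in Theorem 1(ii),*
$$\mathcal R_n^\uparrow(\mathcal H_1^\circ)\asymp\big(T^{2+1/r}/n\big)^{R/(2R+1)}.$$
*For a suitable $k$, this order is attained by the refined Weissman estimator $\hat q(k,\lfloor k^\star\rfloor)$ of* [1]*, where*
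$$k^\star=k\left(\frac r{1+r}\,\frac{\log d_n}{1-d_n^{-r}}\right)^{-1/r}.$$

The next statement gives three benchmarks for (12).

**Proposition 1.**

(i) *For $m<\infty$, the infimum of $\mathcal R_n(\hat q,\mathcal H_m)$ over all estimators is of order $Tn^{-R/(2R+1)}$.*

(ii) *There is $c>0$ such that, for large $n$, every monotone estimator $\hat\gamma$ satisfies $\sup_{\mathcal H_1^\circ}\mathbb E|\hat\gamma-\gamma|\ge c\,n^{-r/(2r+1)}$.*

(iii) *If $\liminf Tn^{-r/(2r+1)}>0$, then $\mathcal R_n^\uparrow(\mathcal H_m)\asymp Tn^{-r/(2r+1)}$ for all $1\le m\le\infty$. This order is attained by Weissman estimator.*

Monotonicity thus costs a power of $n$ for the tail-index, but only logarithms for a quantile of order $\alpha_n=n^{-a}$, $a\ge1$. On the other hand, cancellation does not extend the range of extrapolation. The risk $\mathcal R_n^\uparrow(\mathcal H_m)$ tends to zero if and only if $T=o(n^{r/(2r+1)})$, which is the range of Weissman estimator.

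### 2.3 Examples

For a given $F$, the limit (11) only requires that
$$\eta(s)=g(s)+O(e^{-Rs})\ \text{ as }s\to\infty,\qquad g\in\mathcal G_m(r,R),\qquad g(\infty)=\gamma>0,\tag{13}$$
see the end of the proof of Theorem 1(i).

The Burr, Fréchet, Fisher, generalized Pareto, inverse gamma and Student distributions satisfy $1-F(x)=x^{-1/\gamma}\phi(x^{\rho/\gamma})$ for large $x$, with $\phi$ analytic and positive at zero. By the implicit function theorem, $\eta(s)$ is an analytic function of $e^{\rho s}$ near zero. Hence (13) holds for every $m$, with $r=|\rho|$ and $R=(m+1)|\rho|$.

The NHW distribution of [1] lies outside the Hall–Welsh class. Its local tail-index is $\gamma+(1+\rho s)e^{\rho s}/2$, which belongs to $\mathcal G_2(|\rho|,R)$ for every $R>|\rho|$.

### 2.4 Implementation

Selecting the levels from the data may destroy monotonicity. This is avoided by a version of Lepski's method [11, 15] that uses only medians.

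Assume $T=n^{o(1)}$ and let $D=\lceil\exp\sqrt{\log n\,\log T}\,\rceil$. For large $n$, let $m_n$ be the largest integer $m\ge2$ such that (8) holds with $N=\log D$ and $(r,R)=(1/m,m)$. Let $J$ be the largest integer with $D2^J\le n/\log n$.

For $2\le j\le J$, let $\hat q^{(j)}$ be the estimator (4), (9) built on $\mathcal G_{m_n}(1/m_n,m_n)$ with $k'=2^j$ and $k=D2^j$. Set $t_j=T(\log n)^22^{-j/2}$ and define, by backward induction,
$$\ell_J=\log\hat q^{(J)},\qquad \ell_j=\operatorname{median}\big(\ell_{j+1},\ \log\hat q^{(j)}-t_j,\ \log\hat q^{(j)}+t_j\big),\qquad \tilde q=e^{\ell_2}.$$
The estimator $\tilde q$ depends only on the sample and on $\alpha_n$.

**Theorem 2.** *Assume $\log n\le T=n^{o(1)}$. Then $\tilde q$ is monotone. For all $m<\infty$, $0<r<R$, $M>1$ and $\epsilon>0$,*
$$\mathbb P\left(\left|\frac{\tilde q}{q(\alpha_n)}-1\right|>n^{-R/(2R+1)+\epsilon}\right)\to0,$$
*uniformly on $\mathcal H_m(r,R,M)$. The convergence also holds for each $F$ satisfying (13).*

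For the seven families of Paragraph 2.3, $R$ can be taken arbitrarily large. The relative error of $\tilde q$ is then $O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$, whatever the value of $\rho<0$.

## 3 Cancellation with fixed weights

The estimators (1) have **fixed weights**: $\log\hat q$ is a linear combination of the $\log X_{i,n}$ with non-random coefficients. The correction (9), in contrast, is nonlinear. We now ask what fixed weights can achieve when $\rho$ is unknown, and what any monotone estimator can achieve when $m=\infty$. The two questions have the same answer.

For $0\le x<r$ and $0\le\theta<r/(2r+1)$, define
$$\Omega(x)=\frac2\pi\arcsin\left(\frac{\sin(\pi x/(2R))}{\sin(\pi r/(2R))}\right),\qquad \kappa(\theta)=\sup_{0<x<r}\frac{x-(2x+1)\theta}{2x+\Omega(x)}>0.\tag{14}$$
The number $\Omega(x)$ is the probability that a planar Brownian motion started at $x$ hits $[r,R]\cup\{\operatorname{Re}z=R\}$ before the imaginary axis. The function $\Omega$ is convex and $\Omega(0)=0$, so that
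$$\kappa(0)=\frac{r^\star}{2r^\star+1},\qquad\text{where}\quad r^\star=\frac1{\Omega'(0)}=R\sin\frac{\pi r}{2R}.$$

**Theorem 3.** *Assume $T\ge\log n$ and $\log T/\log n\to\theta\in[0,r/(2r+1))$.*

(i) *Let $0<\kappa<\kappa(\theta)$, $k=\lfloor n/\log n\rfloor$ and $k'=\lceil T^2n^{2\kappa}\rceil$. For large $n$, there are non-random weights $p_{k'},\dots,p_k\ge0$, summing to one and free of $M$, such that*
$$\hat q=X_{n-k,n}\,d_n^{\hat\gamma},\qquad \hat\gamma=\sum_{j=k'}^kp_j\mathrm H(j),\tag{15}$$
*has risk $\mathcal R_n(\hat q,\mathcal H_\infty)=O(n^{-\kappa})$. It also satisfies (11), uniformly on $\mathcal H_\infty$.*

(ii) *One has $\mathcal R_n^\uparrow(\mathcal H_\infty)=n^{-\kappa(\theta)+o(1)}$.*

(iii) *For every $1\le m\le\infty$, the infimum of $\mathcal R_n(\hat q,\mathcal H_m)$ over monotone estimators with fixed weights is $n^{-\kappa(\theta)+o(1)}$.*

Averages of Hill estimators were introduced in [18] to reduce variance. By Proposition 1(ii), they cannot improve the rate of estimation of $\gamma$. Inside Weissman formula they nevertheless gain a power of $n$ when $\theta=0$, since $r<r^\star<R$.

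The ratio $r^\star/r$ equals $\sqrt2$ when $R=2r$, and increases to $\pi/2$ as $R\to\infty$. Table 1 gives some values of the exponents.

| $r$ | Weissman | Monotone, fixed weights | Monotone |
|---|---|---|---|
| $1/8$ | 0.100 | 0.131 | 0.167 |
| $1/4$ | 0.167 | 0.207 | 0.250 |
| $1/2$ | 0.250 | 0.293 | 0.333 |
| $1$ | 0.333 | 0.369 | 0.400 |

Table 1: Best exponents on $\mathcal H_m$ for $m<\infty$, $R=2r$ and $T=n^{o(1)}$. The last column is also the best exponent over all estimators.

## 4 Conclusion

Reducing the bias of an extreme quantile estimator does not require reducing that of a tail-index estimator. In model (2), with $T=n^{o(1)}$, monotone estimators have effective bias exponent $r$ for the tail-index. For the quantile, this exponent is $R$ when the number of bias terms is bounded, and $R\sin(\pi r/(2R))$ when it is not.

These results concern rates, and Theorem 3 is sharp only up to a factor $n^{o(1)}$. The weights in (15) come from a duality argument, and (8) requires very large samples when $r$ is small. Explicit weights and a finite-sample study remain to be worked out.

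## Appendix: proofs

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $F$.

**Proof of Lemma 1.** Let $\bar Y_j=\log X_{n-j,n}+\mathrm H(j)$ be the mean of the $j$ largest log-observations. Then $\bar Y_j-\bar Y_{j+1}=\mathrm H(j)/(j+1)$. Summing over $k'\le j<k$ gives (3).

All coefficients in (3) are nonnegative, since $d'_n\ge k'\ge3$. For $k'\le j<k$, the plot $\hat H$ equals $\mathrm H(j)$ on an interval of length $\log(1+1/j)\le2/(j+1)$. Thus $\Phi(\hat H)$ is $1/(j+1)$-Lipschitz in $\mathrm H(j)$. It follows that $\hat q_\Phi$ is a nondecreasing function of $X_{n-k,n},\mathrm H(k'),\dots,\mathrm H(k)$, each of which is monotone. ■

**Proof of Lemma 2.** Identity (6) holds with
$$Z_n=\log X_{n-k',n}-Q(S)+\Phi(\bar\eta)-\Phi(\hat H).$$
Write $\log X_{i,n}=Q(E_{i,n})$, where the $E_{i,n}$ are standard exponential order statistics. By Rényi's representation, $E_{n-j,n}$ has mean $\sum_{i=j+1}^n1/i$ and variance at most $1/j$. Hence $\mathbb E|E_{n-j,n}-\log(n/j)|\le2/\sqrt j$.

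Given $E_{n-j,n}=s$, $\mathrm H(j)$ is the mean of $j$ independent variables $Q(s+\zeta_i)-Q(s)$, with $\zeta_i$ standard exponential. These have mean $\bar\eta(s)$ and bounded variance. Both $Q$ and $\bar\eta$ are Lipschitz, because $\bar\eta'=\bar\eta-\eta$. Therefore
$$\mathbb E|\hat H(s)-\bar\eta(s)|\le C/\sqrt j\qquad\text{when }\lfloor ne^{-s}\rfloor=j.$$
Integrating gives $\mathbb E\|\hat H-\bar\eta\|_1\le C\sum_{j\ge k'}j^{-3/2}\le C/\sqrt{k'}$, and both moment bounds follow.

Let $\Delta_n=\sup_{t\ge S/2}|\eta(t)-\gamma|$, which tends to zero. With probability tending to one, $s=E_{n-k',n}\ge S/2$. Given such an $s$, the variable $\mathrm H(k')-\bar\eta(s)$ equals $\gamma\sum_i(\zeta_i-1)/k'$ plus a centered term of variance at most $2\Delta_n^2/k'$. Moreover $|\bar\eta(s)-\bar\eta(S)|\le2\Delta_n|s-S|$. The central limit theorem concludes the proof. ■

**Proof of Lemma 3.** By continuity, it is enough to consider $f=g_1-g_2=b_0+\sum_{j=1}^{2m}b_je_{x_j}$, where $e_x(s)=e^{-xs}$ and the $x_j\in[r,R]$ are distinct. Put
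$$z_l(f)=\int_{s_0+l}^{s_0+l+1}\bar f(s)\,ds,\qquad 0\le l\le2m.$$
With $v=e^{-x}$ and $\tau=T-S$, direct calculation gives
$$z_l(e_x)=\frac{e^{-xs_0}(1-v)}{x(1+x)}\,v^l,\qquad B(e_x)=z_0(e_x)(1-v)\varphi(v),$$
where
$$\varphi(v)=v^N\,\frac{x\tau-(1+x)(1-v^\tau)}{(1-v)^2},\qquad x=-\log v.$$
On $[e^{-R},e^{-r}]$, each derivative of $v^\tau$ is bounded uniformly in $\tau\ge0$. The derivatives of $\varphi$ of orders $0,\dots,2m-1$ are therefore bounded there by $CTN^{2m-1}e^{-rN}$.

Let $P$ be the polynomial of degree at most $2m-1$ that interpolates $\varphi$ at the points $e^{-x_j}$, and write $(1-v)P(v)=\sum_{l=0}^{2m}c_lv^l$. Newton's formula and the mean value theorem for divided differences give $|c_l|\le CTN^{2m-1}e^{-rN}$, uniformly in the $x_j$.

The functionals $B$ and $\sum_lc_lz_l$ agree on each $e_{x_j}$. They both vanish on constants, since $\sum_l c_l=0$. Thus $B(f)=\sum_lc_lz_l(f)$, and (7) follows from $\sum_l|z_l(f)|\le\|\bar f\|_1$. ■

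All lower bounds for monotone estimators rest on the next lemma. Its two distributions may be easy to tell apart. However, the one with the smaller quantile looks heavier-tailed wherever the sample is informative.

**Lemma 4.** *There is $c_0=c_0(R,M)>0$ with the following property. Let $h=h_1-h_0$ with $h_i(s)=\int_{[r,R]}e^{-xs}\nu_i(dx)$, where $\|\nu_i\|\le c_0$ and each $\nu_i$ is carried by at most $m$ points (no restriction if $m=\infty$). Let $0<\delta\le c_0$ and $0\le s_-\le\min(s_+,T)$. Assume that*

(a) *$|h(s)-\delta|\le c_0e^{-Rs}$ on $[0,s_-)$;*

(b) *$h\ge\delta$ on $[s_-,s_+]$ and $h\ge0$ on $[s_+,\infty)$;*

(c) *$n\delta^2e^{-s_+}\le c_0$.*

*Define $F_0$ and $F_1$ by $Q_0(0)=Q_1(0)=0$ and*
$$\eta_0=1+h_0,\qquad \eta_1=\eta_0+(h-\delta)\mathbf 1_{[s_-,\infty)}.$$
*Then $F_0,F_1\in\mathcal H_m$. Every monotone $\hat q$ has risk at least $\frac18\int_{s_-}^T(\delta-h)$ at one of them. Every monotone $\hat\gamma$ has mean absolute error at least $\delta/8$ at one of them.*

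**Proof.** Take $c_0\le\min(1/8,1-1/M)$. Since $\eta_1=1-\delta+h_1-(h-\delta)\mathbf 1_{[0,s_-)}$, both distributions belong to $\mathcal H_m$ by (a). Their tail-indices are $1$ and $1-\delta$.

Define $F_2$ by $Q_2(0)=0$, with $\eta_2=\eta_1$ on $[0,s_+]$ and $\eta_2=(1+2\delta)\eta_1$ beyond $s_+$. By (b) and $\eta_1\ge1/2$, one has $\eta_2\ge\eta_0$ everywhere. Build both samples from the same exponential variables. A monotone estimator is then at least as large under $F_2$ as under $F_0$.

The laws of $\log X$ under $F_1$ and $F_2$ agree below $Q_1(s_+)$. This point is exceeded with probability $e^{-s_+}$, and the two excess laws differ by the scale factor $1+2\delta$. The excess density $p$ under $F_1$ has a bounded second moment, and
$$|(\log p)'|\le\sup_{s>s_+}\big(1/\eta_1+|\eta_1'|/\eta_1^2\big)\le C.$$
Its Fisher information for scale is therefore bounded. Hence the squared Hellinger distance between $F_1$ and $F_2$ is at most $C\delta^2e^{-s_+}$. By (c), for $c_0$ small, the total variation distance between $F_1^{\otimes n}$ and $F_2^{\otimes n}$ is at most $1/2$. For every $t$, we get
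$$\mathbb P_0(\log\hat q<t)+\mathbb P_1(\log\hat q\ge t)\ge\mathbb P_0(\log\hat q<t)+\mathbb P_2(\log\hat q\ge t)-\tfrac12\ge\tfrac12 .$$
Now $Q_0(T)-Q_1(T)=\int_{s_-}^T(\delta-h)$, which we may assume positive. Taking $t$ halfway between $Q_1(T)$ and $Q_0(T)$ proves the claim for $\hat q$. The argument for $\hat\gamma$ is the same. ■

**Proof of Theorem 1.** **(i)** By (7) and (8), for all $g,g_1\in\mathcal G_m$,
$$B(g_1)+\tfrac12\|f-\bar g_1\|_1\ge B(g)-\tfrac12\|f-\bar g\|_1.$$
Thus $\Phi_m$ is finite and $\frac12$-Lipschitz, and $\Phi_m(\bar g)=B(g)$. Monotonicity follows from Lemma 1.

Write $\eta=g+\xi$ with $g\in\mathcal G_m$. Since $Te^{-RN}\le1$,
$$|B(\eta)-\Phi_m(\bar\eta)|\le|B(\xi)|+\tfrac12\|\bar\xi\|_1\le2MTe^{-RS}+\frac MRe^{-Rs_0}\le C(k/n)^R,\tag{16}$$
where $C$ depends only on $R$ and $M$. Lemma 2 now gives (10) and (11).

If $F$ only satisfies (13), change $Q$ on a bounded interval so that $\eta$ becomes positive and bounded. The above argument applies to the new distribution for some $M$. Since $k/n\to0$, the $k+1$ largest observations are unchanged with probability tending to one.

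**(ii)** Let $\Lambda=(T(\log T)^{2m-1})^{1/r}$. Then $\varepsilon_n^{2+1/R}=T^2\Lambda/n$, and $\varepsilon_n\le n^{-c}$ for large $n$. Condition (8) holds when $k/k'$ is a large enough constant multiple of $\Lambda$. With $k\asymp n\varepsilon_n^{1/R}$, both terms in (10) are of order $\varepsilon_n$. This proves the upper bound.

For the lower bound, set $p=2m-1$, $C_1=p!/r^{p+1}$ and $C_2=2C_1(2R+1)/R$. Let $N_0=\log\Lambda-C_3$, where the constant $C_3$ is chosen below, and
$$\psi(t)=\big(N_0(1-e^{-t/N_0})\big)^pe^{-rt},\qquad t\in\mathbb R.$$
Note that $N_0\sim(\log T)/r\to\infty$. For large $n$, this function has three properties.

- On $[0,\infty)$, one has $0\le\psi(t)\le t^pe^{-rt}$, so that $\int_0^\infty\psi\le C_1$.
- On $[1,N_0]$, one has $\psi(t)\ge(t/2)^pe^{-rt}$. This minorant is log-concave, and its value at $N_0$ is equivalent to $(2r)^{-p}e^{rC_3}/T$. We can thus fix $C_3$ so that $\psi\ge C_2/T$ on $[1,N_0]$.
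- On $(-\infty,0]$, one has $|\psi(t)|\le|t|^pe^{(r+p/N_0)|t|}$. Hence $|\psi(t)|\le Ce^{-Rt}$ for all $t\le1$.

Let $s_1=R^{-1}\log(1/\varepsilon_n)$. For a small constant $c_1>0$, put
$$h(s)=c_1\varepsilon_n\psi(s-s_1),\qquad \delta=c_1C_2\varepsilon_n/T,\qquad s_-=s_1+1,\qquad s_+=s_1+N_0.$$
The function $h$ is a combination of $2m$ exponentials, with exponents $r+j/N_0\in[r,R]$ for $0\le j\le p$. Its coefficients are at most
$$CN_0^p\,\varepsilon_n^{1-(r+p/N_0)/R}\to0$$
in absolute value. Splitting the terms into two groups of $m$ gives $h=h_1-h_0$ as in Lemma 4.

Condition (b) follows from the first two properties. Condition (a) follows from the third when $c_1$ is small. So does (c), because $n\delta^2e^{-s_+}=c_1^2C_2^2e^{C_3}$. Finally $s_1\le T/(2R+1)$, so that $T-s_-\ge RT/(2R+1)$ for large $n$, and
$$\int_{s_-}^T(\delta-h)\ge2c_1C_1\varepsilon_n-c_1C_1\varepsilon_n=c_1C_1\varepsilon_n.$$
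Lemma 4 concludes the proof. ■

**Proof of Corollary 1.** Let $\Lambda=T^{1/r}$ and define $\varepsilon_n$ by $\varepsilon_n^{2+1/R}=T^2\Lambda/n$. The preceding lower bound applies with $p=0$, $h_0=0$ and $h_1=h$. The two distributions then lie in $\mathcal H_1^\circ$.

For the upper bound, take $k\asymp n\varepsilon_n^{1/R}$, so that $\log d_n\asymp T$ and $k^\star\asymp k/\Lambda$. By the proof of Lemma 2, the log-error of $\hat q(k,k')$ is
$$(T-s_0)\bar\eta(S)-\int_{s_0}^T\eta$$
plus a term of mean absolute value $O(T/\sqrt{k'})$. The displayed functional vanishes on constants. It vanishes on $e^{-rs}$ when $k'=k^\star$, and rounding adds $O(T/k')$. The remainder $\xi$ contributes $O(Te^{-RS}+e^{-Rs_0})=O((k/n)^R)$. All these terms are $O(\varepsilon_n)$. ■

**Proof of Proposition 1.** **(i)** Take $k/k'=\lceil e^{2m+1}\rceil$ and $k\asymp n^{2R/(2R+1)}$. In (9), replace $1/2$ by the Lipschitz constant in (7), which is $O(T)$. The argument leading to (10) then gives the risk bound $CT((k/n)^R+k^{-1/2})$.

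For the lower bound, let $s_+=\log n/(2R+1)$ and $\delta=c_1e^{-Rs_+}$ with $c_1$ small. Consider $\eta_1=1$ and $\eta_2=1+2\delta\mathbf 1_{(s_+,\infty)}$, with $Q_1(0)=Q_2(0)$. Both distributions belong to $\mathcal H_m$. As in Lemma 4, the laws of the samples are within total variation distance $1/2$. The log-quantiles differ by $2\delta(T-s_+)\asymp Tn^{-R/(2R+1)}$.

**(ii)** Let $u=n^{-r/(2r+1)}$. Apply Lemma 4 with $h_0=0$, $h(s)=c_1e^{-rs}$, $\delta=c_1u$, $s_-=0$ and $e^{-rs_+}=u$, for $c_1$ small.

**(iii)** Make the same choice with $u=\max(n^{-r/(2r+1)},2/(rT))$, which is of order $n^{-r/(2r+1)}$. Then $\int_0^T(\delta-h)\ge c_1Tu/2$. The upper bound follows from Lemma 2 with $\Phi=0$ and $k'\asymp n^{2r/(2r+1)}$, since $|B(\eta)|\le CTe^{-rS}$. ■

**Proof of Theorem 2.** Each $\hat q^{(j)}$ is monotone, the $t_j$ are non-random, and the median is nondecreasing in its arguments. Thus $\tilde q$ is monotone.

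Since $\log D/\log T\to\infty$, one has $m_n\to\infty$. For large $n$, therefore, $\mathcal G_m(r,R)\subset\mathcal G_{m_n}(1/m_n,m_n)$ and $TD^{-R}\le1$. The constants in (16) and in Lemma 2 do not depend on $m_n$, so that
$$\mathbb E\big|\log(\hat q^{(j)}/q(\alpha_n))\big|\le C\big((D2^j/n)^R+T2^{-j/2}\big).$$
Let $j^\star$ be the largest $j\le J$ with $(D2^j/n)^R\le T2^{-j/2}$. Since $D=n^{o(1)}$, one has $2^{j^\star}=n^{2R/(2R+1)+o(1)}$.

By Markov's inequality and a union bound, with probability at least $1-C/\log n$, all the intervals $[\log\hat q^{(j)}\pm t_j]$ with $j\le j^\star$ contain $Q(T)$. On this event, $|\ell_{j^\star}-Q(T)|\le2t_{j^\star}$. Each later step is a projection onto an interval containing $Q(T)$, and cannot increase the error. Hence
$$|\ell_2-Q(T)|\le 2t_{j^\star}=n^{-R/(2R+1)+o(1)}.$$
The extension to (13) is made as in Theorem 1(i). ■

**Proof of Theorem 3.** We first list some properties of $\Omega$. Formula (14) extends it to a conformal map from
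$$\mathcal D=\{|\operatorname{Re}z|<R\}\setminus\{t\in\mathbb R:|t|\ge r\}$$
onto the strip $\{|\operatorname{Re}w|<1\}$. It commutes with conjugation, preserves the sign of the real part, and extends continuously to the boundary, each bank of a slit being taken separately. One has $\operatorname{Re}\Omega=1$ on both banks of $[r,R]$ and on the line $\operatorname{Re}z=R$. Also, $\operatorname{Re}\Omega(z)-\operatorname{Re}z/R\to0$ uniformly as $|\operatorname{Im}z|\to\infty$. Consequently, for $b<1$, the set $\{0\le\operatorname{Re}\Omega\le b\}$ is at positive distance from $\partial\mathcal D$.

For $|\operatorname{Re}z|<r$,
$$\Omega'(z)=\frac1R\left(1-\frac{\cos^2(\pi r/(2R))}{\cos^2(\pi z/(2R))}\right)^{-1/2}.$$
Thus $\Omega'$ increases on $[0,r)$ from $1/r^\star>1/R$ to infinity. Both $\Omega'$ and $\Omega''$ are bounded on each line $\operatorname{Re}z=x\in[0,r)$. If $0<x<r$ and $y>0$, then $\cos(\pi(x+iy)/(2R))$ lies in the fourth quadrant, which gives $\operatorname{Im}\Omega'(x+iy)>0$. Hence, for $0\le x<r$,
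$$\operatorname{Re}\Omega(x+iy)\ \text{ is a nonincreasing function of }|y|.\tag{17}$$

**(i)** One has $S/\log n\to\sigma:=1-2\kappa-2\theta$. Since $\kappa<\kappa(\theta)$, there is $x\in(0,r)$ with $x\sigma>\kappa\Omega(x)+\theta$. In particular $\sigma>0$. Choose $\kappa'\in(\kappa,1-\theta)$, $a\in(\Omega(x),1)$ and $\epsilon>0$ such that $x\sigma>a\kappa'+\theta+4\epsilon$. Let $L=\kappa'\log n$. For large $n$,
$$Te^{aL-xS}\le n^{-3\epsilon}\quad\text{and}\quad Te^{-RS}\le n^{-3\epsilon}e^{-L}.\tag{18}$$
The second inequality follows from the first because $a>x/R$ and $x<R$.

Consider the vector space of decompositions $f=b_0+u$, where $b_0\in\mathbb R$ and $u(s)=\int_{[r,R]}e^{-ts}\nu(dt)+\xi(s)$, for which the seminorm
$$[f]=\|\nu\|+\sup_{s>0}e^{Rs}|\xi(s)|$$
is finite. We claim that, for large $n$ and all such $f$,
$$|B(f)|\le\tfrac12\|\bar f\|_1+e^{-L}[f].\tag{19}$$

*Step 1: reduction.* Let $\mu=\sup_{s\ge S-1}|\bar u(s)|$. Since $u=\bar u-\bar u'$, one has $|B(f)|=|B(u)|\le4T\mu$. Integrating $b_0=\bar f-\bar u$ over $[S-1,S]$ gives $|b_0|\le\|\bar f\|_1+\mu$. Using $|\bar u(s)|\le[f]e^{-rs}$ for $s\ge(2/r)\log n$, we obtain
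$$A_0:=\int_{s_0}^\infty|\bar u|\le C(\log n)(\|\bar f\|_1+\mu)+Cn^{-2}[f].\tag{20}$$

*Step 2: the Laplace transform.* The function $G(z)=\int_{s_0}^\infty\bar u(s)e^{zs}ds$ is bounded by $A_0$ on the imaginary axis. It extends analytically to $\mathcal D$ by
$$G(z)=\int\frac{e^{(z-t)s_0}}{(1+t)(t-z)}\nu(dt)+\int_{s_0}^\infty\bar\xi(s)e^{zs}ds.$$
Let $b=\Omega(x)/a<1$. On $\{0\le\operatorname{Re}\Omega\le b\}$, one has $|G|\le A_1:=C(\log n)^R[f]$, and $C$ can be chosen so that $A_0\le A_1$. Hadamard's three-lines theorem applied to $G\circ\Omega^{-1}$, together with (17), yields
$$\sup_y|G(x+iy)|\le A_0^{1-a}A_1^a\le e^{aL}(A_0+e^{-L}A_1).\tag{21}$$
Interpolation bounds of this kind are standard in stable analytic continuation, see [3, 6].

*Step 3: inversion.* For $s\ge s_0$,
$$V(s):=\int_0^\infty te^{-t}\bar u(s+t)\,dt=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\frac{G(z)e^{-zs}}{(1+z)^2}\,dz,$$
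so that $|V(s)|\le e^{-xs}\sup_y|G(x+iy)|$. Let $V_1(s)=\int(1+t)^{-3}e^{-ts}\nu(dt)$. Both $V-V_1$ and $\bar u-(V_1-2V_1'+V_1'')$ are bounded in absolute value by $[f]e^{-Rs}$.

For an integer $p\ge3$ and $\lambda\ge1$, Landau's inequality states that
$$\max_{i\le2}\sup|V_1^{(i)}|\le C_p\big(\lambda^2\sup|V_1|+\lambda^{2-p}\sup|V_1^{(p)}|\big),$$
all suprema being over $[S-1,\infty)$. It follows from Taylor's formula on intervals of length $1/\lambda$. Here $\sup|V_1^{(p)}|\le R^p[f]$. Taking $\lambda=n^\epsilon$ and $p\ge2+2/\epsilon$, and using (21), we get
$$\mu\le Cn^{2\epsilon}\big(e^{aL-xS}(A_0+e^{-L}A_1)+e^{-RS}[f]\big)+Cn^{-2}[f].$$
By (18), (20) and $Te^L\le n$, this gives
$$T\mu\le o(1)\big(\|\bar f\|_1+\mu+e^{-L}[f]\big),$$
uniformly in $f$. The term in $\mu$ is absorbed by the left-hand side, and (19) follows from Step 1.

*Step 4: the weights.* We use duality, as in optimal recovery [7]. By (19) and the Hahn–Banach theorem, the functional $(\bar f,f)\mapsto B(f)$ extends to all pairs $(f_1,f)$ with $f_1\in L^1(s_0,S)$, under the bound $\frac12\|f_1\|_1+e^{-L}[f]$. Its restriction to the first factor is integration against a function $w$ with $|w|\le1/2$. Thus $\Phi(f_1)=\int_{s_0}^Swf_1$ satisfies
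$$|B(f)-\Phi(\bar f)|\le e^{-L}[f]\quad\text{for all }f.$$
Taking $f=1$ shows that $\int w=0$. Taking $f=\eta$ shows that the bias term in (6) is at most $2Mn^{-\kappa'}$. Since $2\kappa T\le\log d'_n\le T$, one has $(\log d'_n)/\sqrt{k'}\asymp n^{-\kappa}$. Lemma 2 gives the risk bound and the limit (11) for $\hat q_\Phi$.

By the proof of Lemma 1, $\log(\hat q_\Phi/X_{n-k,n})$ is a nonnegative combination of $\mathrm H(k'),\dots,\mathrm H(k)$. Its total weight is $\log d'_n+\sum_{j=k'}^{k-1}1/(j+1)$, which lies in $[\log d_n-1/k',\log d_n]$. Adding the deficit to the weight of $\mathrm H(k')$ has a negligible effect, and gives the form (15).

**(ii)** The upper bound follows from (i). For the lower bound, fix $\kappa>\kappa(\theta)$, with $\kappa<r^\star$ if $\theta=0$, and let $L=\kappa\log n$. For $s\in\mathbb R$, define
$$\chi(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\exp\Big(\tfrac12\big(L(\Omega(z)-1)+\sqrt L\,z^2-zs\big)\Big)dz.$$
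This function is real and does not depend on $x\in[0,r)$.

*Step 1: localization of $\chi$.* For fixed $x\in[0,r)$, Plancherel's formula gives
$$I_x:=\int_{\mathbb R}\chi(s)^2e^{xs}ds=\frac1\pi\int_{\mathbb R} e^{L(\operatorname{Re}\Omega(x+iy)-1)+\sqrt L(x^2-y^2)}dy=e^{L(\Omega(x)-1)+o(L)}.\tag{22}$$
The upper estimate uses (17), and the lower one comes from $|y|\le1/L$. In particular, $I_0=\pi^{-1/2}L^{-1/4}e^{-L}$.

Let $\pi_x$ be the probability density proportional to the integrand in $y$. By (17), it is a centered Gaussian density multiplied by a nonincreasing function of $|y|$. Hence $\int y^2\pi_x(y)dy\le1/(2\sqrt L)$. By integration by parts, multiplying $\chi(s)$ by $s$ amounts to multiplying its integrand by $L\Omega'(z)+2\sqrt Lz$. A second use of Plancherel's formula gives, with $z=x+iy$,
$$\int_{\mathbb R}\big(s-L\Omega'(x)\big)^2\chi(s)^2e^{xs}ds=I_x\int\big|L(\Omega'(z)-\Omega'(x))+2\sqrt Lz\big|^2\pi_x(y)dy\le CL^{3/2}I_x.\tag{23}$$

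*Step 2: the perturbation.* Move the contour to the two banks of $[r,R]$ and to the line $\operatorname{Re}z=R$, where $\operatorname{Re}\Omega=1$. This gives $\chi=\chi_1+\chi_2$ with
$$\chi_1(s)=\int_{[r,R]}e^{-ts/2}\nu_*(dt),\qquad\|\nu_*\|\le K_L,\qquad|\chi_2(s)|\le K_Le^{-Rs/2},$$
where $\nu_*$ is real and $K_L=Ce^{R^2\sqrt L/2}$. Put
$$\lambda=e^{-L^{4/5}},\qquad h(s)=\lambda\int_s^\infty\chi_1^2,\qquad s_-=L/R+L^{3/4}.$$
Expanding the square shows that $h(s)=\int_{[r,R]}e^{-ts}\nu(dt)$, with $\|\nu\|\le\lambda K_L^2/r\to0$. We apply Lemma 4 with $h_0=0$ and
$$s_+=L\Omega'(x)-L^{7/8},\qquad\delta=h(s_+),$$
for some $x\in[0,r)$ chosen below. Since $\Omega'(x)>1/R$, one has $s_+>s_-$ for large $n$.

The function $h$ is positive and nonincreasing, so (b) holds. Condition (a) holds because, on $[0,s_-)$,
$$|h(s)-\delta|\le h(s)\le2\lambda\big(I_0+K_L^2e^{-Rs}/R\big)\le C\lambda\big(e^{RL^{3/4}}+K_L^2\big)e^{-Rs}=o(1)\,e^{-Rs}.$$
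Next, $\int_{s_-}^\infty(1+s-s_-)\chi_2^2\le CK_L^2e^{-Rs_-}=o(I_0)$. Minkowski's inequality and (23) at $x=0$ then give
$$\int_{s_-}^\infty h=\lambda\int_{s_-}^\infty(s-s_-)\chi_1(s)^2ds\le\lambda I_0\big(L/r^\star-s_-+o(L)\big).\tag{24}$$

*Step 3: the case $\theta=0$.* Take $x=0$. By (23) and Chebyshev's inequality, $\delta=\lambda I_0(1+o(1))=n^{-\kappa+o(1)}$. Condition (c) holds because $\kappa>r^\star/(2r^\star+1)$ and
$$n\delta^2e^{-s_+}=n^{1-2\kappa-\kappa/r^\star+o(1)}.$$
Since $T\ge\log n$ and $\kappa<r^\star$, inequality (24) yields, for large $n$,
$$\int_{s_-}^T(\delta-h)\ge\delta\big(T-L/r^\star-o(L)\big)\ge\delta .$$

*Step 4: the case $\theta>0$.* The function $\beta(x)=\kappa(x\Omega'(x)-\Omega(x))$ increases continuously from $0$ to infinity on $[0,r)$. At the point where $\beta(x)=\theta$,
$$1-\kappa\Omega'(x)-2\kappa-2\beta(x)=\frac{x-(2x+1)\theta-\kappa(2x+\Omega(x))}{x}<0,$$
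because $\kappa>\kappa(\theta)$. Fix a slightly smaller $x$, so that the left-hand side is still negative and $\beta(x)<\theta$.

By (23), for large $n$, at least half of $I_x$ comes from $|s-L\Omega'(x)|\le L^{7/8}$. Therefore
$$\tfrac12I_xe^{-x(s_++2L^{7/8})}\le\int_{s_+}^\infty\chi^2\le I_xe^{-xs_+},$$
and this integral equals $n^{-\kappa-\beta(x)+o(1)}$ by (22).

The corresponding integral of $\chi_2^2$ is at most $n^{-\kappa R\Omega'(x)+o(1)}$. It is negligible because $(R-x)\Omega'(x)+\Omega(x)>1$: this function equals $R/r^\star>1$ at zero, and its derivative is $(R-x)\Omega''(x)\ge0$. Hence $\delta=n^{-\kappa-\beta(x)+o(1)}$, and (c) holds by the choice of $x$.

Finally, $\delta(T-s_-)=n^{\theta-\beta(x)-\kappa+o(1)}$, while the right-hand side of (24) is $n^{-\kappa+o(1)}$. Thus $\int_{s_-}^T(\delta-h)\ge n^{-\kappa}$ for large $n$.

In both cases, Lemma 4 gives $\mathcal R_n^\uparrow(\mathcal H_\infty)\ge n^{-\kappa+o(1)}$. Letting $\kappa$ decrease to $\kappa(\theta)$ proves (ii).

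**(iii)** The upper bound follows from (i). The error of a fixed-weight estimator is $\sum_ic_iQ(E_{i,n})-Q(T)$, which is linear in $Q$. Its mean absolute value is thus convex in $Q$.

In (ii), $F_0$ is a Pareto distribution and belongs to $\mathcal H_1$. The function $\eta_1=1-\delta+h+\xi$ is the average, under $|\nu|(dt)/\|\nu\|$, of functions of the form
$$s\mapsto 1-\delta\pm\|\nu\|e^{-ts}+\xi(s).$$
Each of these is positive and defines a member of $\mathcal H_1$. The risks at $F_0$ and $F_1$ are therefore at most $\mathcal R_n(\hat q,\mathcal H_1)$, and the lower bound of (ii) applies. ■
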